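# Complementary Benefits Without Distribution Shift: A Sharp Label Threshold for Self-Training over Linear Contrastive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training over contrastive pretraining (STOC) can beat both of its ingredients under distribution shift. Garg et al. (2023) found almost no such gain in semi-supervised learning, and attributed the synergy to the shift. We determine how large the gain can be with no shift. We work in their theoretical setting of Gaussian data, a linear Barlow Twins backbone and unlimited unlabeled data, and assume that the label is one of the pretrained features.

We find that (i) on an instance of their own model, STOC needs one label, while either ingredient needs a number linear in the dimension; and (ii) when invariance losses are small, there is an explicit number of labels below which first-order self-training of a linear probe stays near chance, whatever its loss, confidence threshold, temperature or step sizes. For power-law spectra and a wide backbone, this number is asymptotically $\alpha m$, where $\alpha$ is the invariance loss of the label feature and $m$ is its rank. The probe alone needs order $m$ labels. The bound is sharp: the update of Garg et al. succeeds with $1.28\,\alpha m$ labels, and the constant tends to $1$ as its temperature decreases.

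## 1 Introduction

Labels are expensive, and two popular ways to use fewer of them are contrastive learning (CL) and self-training (ST). Garg et al. [1] asked whether it pays to use both. Under distribution shift they found large gains, which they explained in a linear model with invariant and spurious features. In semi-supervised learning (SSL), where there is no shift, the gains were negligible. They concluded that the complementarity is an artifact of the shift, and supported this with a margin bound for the linear probe.

That bound applies once there are more labels than pretrained features. It leaves two questions open. With fewer labels, can self-training supply what the probe lacks? If it can, how much more could a better self-training rule supply?

In this paper, we answer both questions in the linear Gaussian setting of [1], with unlimited unlabeled data. We first show that shift is unnecessary. For one choice of parameters in their SSL model, with their augmentation and their update, STOC converges to a perfect classifier from a single label. CL and ST each remain near chance with $o(d)$ labels, where $2d$ is the input dimension (Theorem 1).

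Next, we find what limits the gain. We assume that the label is one of the pretrained features and that invariance losses are small. We then prove a lower bound on the number of labels, given by an integral of the heat trace of the contrastive spectrum (Theorem 2). It holds for every first-order pseudolabeling rule that starts from a linear probe and keeps the backbone frozen, even a rule tuned with knowledge of the true classifier. Theorem 3 gives a corresponding upper bound for the update of [1].

Finally, we evaluate both bounds for power-law spectra, where they match (Theorem 4). Self-training multiplies the number of labels needed by a factor of order $\alpha$, the invariance loss of the label feature. In this regime, **no rule in our class saves more than 22% of the labels needed by the update of [1].**

Sec. 2 gives the setup and Sec. 3 the one-label example. Sec. 4 states the threshold, Sec. 5 relates it to the findings of [1], and Sec. 6 discusses prior work. All proofs are in the appendix.

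## 2 Setup and Preliminaries

**Task.** The label $y$ is uniform on $\{\pm1\}$. The input $x$ is a linear function of $y$ and an independent standard Gaussian vector. The learner has $n$ i.i.d. labeled examples and population access to unlabeled data from the same distribution. This includes the SSL model of [1], in which $x=[x_{\rm in},x_{\rm sp}]$ and
$$
x_{\rm in}\sim\mathcal N\big(\gamma y w^\star,\ \sigma_{\rm in}^2(I-w^\star w^{\star\top})\big),\qquad x_{\rm sp}\sim\mathcal N(0,\sigma_{\rm sp}^2I),\qquad \|w^\star\|=1. \tag{1}
$$
We write $F$ and $\varphi$ for the standard normal distribution function and density.

**Contrastive features.** Augmentations $a$ satisfy $\mathbb E[a\mid x]=cx$ for some $c>0$, and $\Sigma_A=\mathbb E[aa^\top]$ is invertible. The *scaling augmentation* of [1] multiplies each coordinate by an independent $\mathrm{Unif}[0,1]$ variable, so it has $c=1/2$.

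The backbone $\Phi$ minimizes $\mathbb E\|\Phi a_1-\Phi a_2\|^2$ over pairs of views, subject to $\Phi\Sigma_A\Phi^\top=I$. Up to a rotation, its rows are the leading generalized eigenvectors $\phi_j$ of $(c^2\mathbb E[xx^\top],\Sigma_A)$ [1, Sec. 4.3]. The *invariance loss* of $\phi_j$ is
$$
\alpha_j=\tfrac12\mathbb E(\phi_j^\top a_1-\phi_j^\top a_2)^2=1-c^2\,\mathbb E(\phi_j^\top x)^2 .
$$

**Assumption 1 (Alignment).** One generalized eigenvector $\phi_0$ computes a nonzero multiple of $y$, and the backbone retains it.

In model (1) with the scaling augmentation, such an eigenvector exists under the assumption $w^\star\propto\mathbf 1$ made in [1]. The other eigenfeatures are uncorrelated with $y$ and with each other, so they are independent Gaussians. A backbone made only of those would be useless.

All methods below are rotation equivariant. After discarding features that vanish on clean inputs, we may therefore write
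$$
f=\Phi x=(\sqrt{g_0}\,y,\ \sqrt{g_1}\,z_1,\dots,\sqrt{g_k}\,z_k),\qquad z\sim\mathcal N(0,I_k), \tag{2}
$$
where $g_j=(1-\alpha_j)/c^2$. Put $\alpha=\alpha_0$, $\bar\alpha=\max_{0\le j\le k}\alpha_j$ and $q_j=g_j/g_0$.

**Methods.** A head $h$ predicts $\operatorname{sgn}(h^\top f)$.

1. *Linear probes.* A probe is a positive multiple of $\sum_i\omega_iy^{(i)}f^{(i)}$, where $\omega$ is a probability vector that may depend on the data. The *mean probe* has uniform $\omega$. The *max-margin probe* uses the $\omega$ that minimizes the norm of the sum. It is the limiting direction of gradient descent on the exponential loss [2].

2. *Self-training rules.* A rule is any sequence of nonzero heads with
$$
h^{t+1}=\beta_th^t+\mathbb E\big[\psi_t(h^{t\top}f)\,f\big]. \tag{3}
$$
Here $\beta_t\ge0$, and $\psi_t$ is measurable, odd, polynomially bounded and nonnegative on $(0,\infty)$. Both may be chosen arbitrarily at each step. This covers gradient steps on any decreasing loss of the pseudolabel margin, with any confidence threshold, temperature, weight shrinkage or normalization. It also covers entropy minimization.

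3. *STOC.* Start from a unit-norm probe and iterate
$$
h^{t+1}=\frac{h^t-\eta\nabla L(h^t)}{\|h^t-\eta\nabla L(h^t)\|},\qquad L(h)=\mathbb E\,e^{-|h^\top f|/T}. \tag{4}
$$
We set $b=1/(cT)$ and allow any fixed step size $0<\eta\le b^{-2}$. The algorithm of [1] has $T=1$ and $b=2$.

4. *Rules that reuse labels.* Start from $h^0=0$, and at each step add $\sum_i\omega_{t,i}y^{(i)}f^{(i)}$ to the right side of (3), with arbitrary $\omega_{t,i}\ge0$. This allows a labeled loss throughout training. With $f=x$, it includes ST from scratch.

## 3 Complementary Gains Do Not Require Distribution Shift

**Theorem 1 (One label versus linearly many).** *Take model (1) with both blocks of dimension $d$, with $\gamma=\sigma_{\rm in}=1$, $\sigma_{\rm sp}=2$, and with $w^\star$ uniform on the unit sphere. Use the scaling augmentation, and let $1\le n\le d/16$.*

1. *With all $2d$ features and one label, the accuracy of STOC tends to $1$ as $t\to\infty$.*
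2. *Any learner that uses the unlabeled data only through $\mathbb E[xx^\top]$ has expected accuracy at most $F(2\sqrt{n/d})$. This includes CL of any output dimension, followed by any supervised training.*
3. *With probability at least $1-e^{-d/32}$, every iterate of every self-training rule on the raw inputs has accuracy at most $F(2\sqrt{n/d})$, even if the rule reuses labels.*

The gap has the largest possible order. The data are linearly separable, so $O(d)$ labels give any fixed accuracy by ordinary supervised learning.

In this example all invariance losses are equal, and pretraining helps by equalizing the variances of the features. We now turn to general spectra, where the equalization is imperfect.

## 4 Theoretical Analysis of the Label Threshold

### 4.1 Intuition: A Race Between Two Kinds of Growth

Write the score of a head as $\mu y+s^\top z$, where $\mu=\sqrt{g_0}h_0$ and $s_j=\sqrt{g_j}h_j$. Put $\sigma=\|s\|$ and $r=\mu/\sigma$. The accuracy of the head is $F(r)$.

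To first order, self-training is a power iteration, so it favors features of large variance. Barlow Twins normalizes the *augmented* features, which leaves the clean variances proportional to $1-\alpha_j$. Thus nuisance features that are more invariant than the label have a small advantage.

The label feature has a different advantage: it is bimodal. We show that this raises its growth rate by a factor of at most $1/(1-r^2)$, for every loss. The bonus reinforces itself, and self-training succeeds if it takes over before the nuisance features do.

To decide this race, associate with a probe the quantities
$$
\xi=\sqrt n\sum_i\omega_iy^{(i)}z^{(i)},\qquad Z(u)=\sum_{j=1}^k\xi_j^2q_j^u,\qquad N=\Big(\int_2^\infty\frac{du}{Z(u)}\Big)^{-1}. \tag{5}
$$
We set $N=0$ if the integral diverges. For the mean probe, $\xi\sim\mathcal N(0,I_k)$, so the law of $N$ does not depend on $n$. In that case $\mathbb EZ(u)=(1-\alpha)^{-u}\sum_{j\ge1}(1-\alpha_j)^u$ is a normalized discrete-time heat trace. The next two results identify $N$ as the label threshold.

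### 4.2 Every Self-Training Rule Fails Below the Threshold

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds, $0<\varepsilon<1$ and $\alpha\le\varepsilon^2/8$. Start from any probe for which $n\le(1-\varepsilon)N$. Then every iterate of every rule (3) has accuracy at most $F(\sqrt{2\alpha/\varepsilon})$.*

The statement is deterministic. It has no condition on the dimension, the number of steps or the rest of the spectrum.

### 4.3 STOC Approaches the Threshold

Define $N^+\ge N$ as in (5), with $Z$ replaced by its continuous-time version $Z^+(u)=\sum_j\xi_j^2e^{u(q_j-1)}$. Let
$$
\chi(b)=\frac{\int_0^1v^{1/2}e^{-b^2/(2v)}\,dv}{\int_0^1v^{-1/2}e^{-b^2/(2v)}\,dv}.
$$
Then $\chi(2)=0.786\ldots$ As $b\to\infty$ the weight concentrates at $v=1$, so $\chi(b)\to1$.

**Theorem 3 (Upper bound).** *Suppose Assumption 1 holds.*

1. *For all $b,\varepsilon>0$ there is $\delta=\delta(b,\varepsilon)>0$ with the following property. If $\bar\alpha\le\delta$ and the probe satisfies $n\ge(1+\varepsilon)N^+/\chi(b)$, then the accuracy of STOC tends to $1$.*
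2. *For the mean probe, along any sequence of instances with $\bar\alpha\log(k+1)\to0$, we have $N^+\le(1+o_P(1))N$.*

### 4.4 The Threshold Is Invariance Loss Times Rank

Suppose the invariance losses follow a power law, and about $m$ features are more invariant than the label.

**Theorem 4 (Power-law spectra).** *Fix $p,b>0$, $K\in[1,\infty]$ and $\varepsilon\in(0,1)$. Consider instances that satisfy Assumption 1 and*
$$
\alpha_j=(1+o(1))\,\alpha\,(j/m)^p\ \text{ uniformly in }1\le j\le k,\qquad k/m\to K,\qquad \bar\alpha\to0,\qquad \alpha m\to\infty .
$$
*Put $H(v)=\int_0^Ke^{v(1-x^p)}dx$ and $\lambda=(\int_0^\infty dv/H(v))^{-1}$. Then $\frac p{p+1}\le\lambda\le1$, and $\lambda=1$ for every $p$ when $K=\infty$. For $n=o(m)$, the following hold with probability tending to one.*

1. *Every probe has accuracy at most $F(2\sqrt{n/m})$.*
2. *If $n\le(1-\varepsilon)\lambda\alpha m$, then every rule (3), started from any probe, has accuracy at most $F(2\sqrt{\alpha/\varepsilon})$ at every step.*
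3. *If $n\ge(1+\varepsilon)\lambda\alpha m/\chi(b)$, then the accuracy of STOC, started from the mean or max-margin probe, tends to $1$.*

Throughout the window $\alpha m\ll n\ll m$, the probe is near chance and STOC is perfect in the limit. Tuning the width of the backbone changes only the constant $\lambda$. Since $1/\chi(2)<1.28$ and $1-\chi(2)<0.22$, we obtain the constants quoted earlier.

**Example 1.** These spectra arise from the scaling augmentation when inputs are redundant. Let $x$ contain $R_0$ copies of $y$ and $R_j$ copies of $z_j$. On each block, $\Sigma_A=\mathbf 1\mathbf 1^\top/4+I/12$. The block averages are therefore eigenfeatures, with $\alpha_j=1/(3R_j+1)$. Any vanishing invariance losses can be realized in this way, up to a factor $1+o(1)$.

### 4.5 Keeping the Labeled Loss During Self-Training

Theorem 2 follows the analysis of [1] in using labels only for the probe. Practical methods also keep the labeled loss. We can handle this when a feature variance has high multiplicity.

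**Theorem 5 (Lower bound with label reuse).** *Let $f$ have the form (2), with arbitrary positive variances. Suppose $m$ nuisance features share a variance $g_1>g_0$. Let $0<a<\sqrt m-\sqrt n$ and put $R=\sqrt n/(\sqrt m-\sqrt n-a)$. If $R^2\le1-g_0/g_1$, then with probability at least $1-e^{-a^2/2}$, every iterate of every rule that reuses labels has accuracy at most $F(R)$.*

For instance, suppose $m$ nuisance features share an invariance loss $o(\alpha)$, with $\alpha\to0$ and $\alpha m\to\infty$. Taking $a=m^{1/4}$ shows that $(1-o(1))\alpha m$ labels remain necessary.

Theorem 5 also completes Example 1. Rescaling input coordinates does not change the features learned under the scaling augmentation. If we rescale $m$ nuisance blocks to have four times the total variance of the label block, then ST from scratch needs $\Omega(m)$ labels. So both ingredients fail in the window where STOC succeeds.

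## 5 Connecting the Threshold with Earlier Findings

**Why does the SSL example of [1] show no gain?** That example has $\gamma>\sigma_{\rm in}$. When $w^\star\propto\mathbf 1$, this makes the label the most invariant feature, and a one-dimensional probe is already perfect. Their margin bound is also consistent with our results, since it leaves little room when $n\gg k$. The gain in Theorem 4 occurs when the label feature is nearly invariant but has rank much larger than $n$. We make no claim about which regime their image benchmarks occupy.

**What would beat the lower bound?** The barrier is algorithmic. Unlimited unlabeled data identify the two clusters, and labels are then needed only to name them [3]. Whitening the features again on *clean* data makes all $g_j$ equal, after which one label suffices by Lemma 8. So changing the geometry of the features can remove the threshold, while changing the pseudolabel loss cannot.

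## 6 Connections to Prior Work

**Analyses of contrastive learning.** The model, the backbone and the STOC algorithm come from Garg et al. [1], the closest work to ours. HaoChen et al. [4] bound the error of probes using the augmentation spectrum, and Oberman [5] derives label rates for augmentation-graph regularization. These works give no label threshold for subsequent self-training.

**Analyses of self-training.** Chen et al. [6] study update (4) from a sufficiently accurate classifier. Frei et al. [7] treat isotropic mixtures from a classifier with small constant error. Our threshold lies where the initial accuracy tends to $1/2$, and it is determined by a vanishing amount of anisotropy.

Oymak and Gulcu [8] compute self-training iterates for spherical mixtures. They also identify the role of margin and the link with power iteration, which are the two effects in Sec. 4.1. Javanmard et al. [9] optimize over retraining rules for isotropic data with noisy labels. Ţifrea et al. [10] prove statistical lower bounds for spherical mixtures, and Wu et al. [11] study self-training in anisotropic regression. We know of no earlier lower bound that holds over all pseudolabel losses and has a sharp constant in this setting.

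**Borrowed ideas.** That whitening helps iterative clustering is known; see Davis et al. [12]. Tracking an inverse power of the signal is a standard way to analyze escape from an uninformative start, as in Ben Arous et al. [13]. We also use the representation of the Laplace density as a Gaussian scale mixture [14].

## 7 Conclusion

In the linear Gaussian model, contrastive pretraining and self-training can be complementary without distribution shift. For power-law spectra with small invariance losses, the saving in labels is a factor of order $1/\alpha$, and the existing update is within 22% of the best first-order rule.

Our analysis assumes unlimited unlabeled data, a frozen linear backbone and an aligned label feature. The lower bound with label reuse also needs a repeated variance. Finite unlabeled samples and full fine-tuning remain open.

## Appendix

## A One Step of Self-Training

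Throughout, $\zeta\sim\mathcal N(0,1)$.

**Lemma 6 (The bonus is bounded for every loss).** *Let $\mu,\sigma>0$, and define $A=\mathbb E\psi(\mu+\sigma\zeta)/\mu$ and $C=\mathbb E[\zeta\psi(\mu+\sigma\zeta)]/\sigma$. A step of (3) acts by*
$$
\mu\mapsto(\beta+g_0A)\mu,\qquad s_j\mapsto(\beta+g_jC)s_j. \tag{6}
$$
*Either $A=C=0$, or $A>0$ and $C\ge(1-r^2)A$.*

*Proof.* Put $z'=yz$, a standard Gaussian vector. Since $\psi$ is odd,
$$
\psi(\mu y+s^\top z)\,(y,z)=\psi(\mu+s^\top z')\,(1,z').
$$
The expectation is $(A\mu,Cs)$, which gives (6).

Next, substitute $u=r+\zeta$ and fold the negative half-line onto the positive one. Using $\mu=r\sigma$, we get
$$
A\mu=2e^{-r^2/2}\int_0^\infty\psi(\sigma u)\varphi(u)\sinh(ur)\,du,
$$
$$
C\mu=2e^{-r^2/2}\int_0^\infty\psi(\sigma u)\varphi(u)\big[ur\cosh(ur)-r^2\sinh(ur)\big]du .
$$
Both vanish if $\psi=0$ almost everywhere. Otherwise $A>0$, and the inequality follows from $x\cosh x\ge\sinh x$ for $x\ge0$. ∎

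When analyzing STOC, we replace $f$ by $f/T$. Then $g_j=b^2(1-\alpha_j)$, and the ratios $q_j$ are unchanged. Let $A,C$ correspond to $\psi(u)=\operatorname{sgn}(u)e^{-|u|}$. Up to normalization, a step multiplies $\mu$ by $1+\eta g_0A$ and $s_j$ by $1+\eta g_jC$. Since $\|h\|=1$, every iterate satisfies $g_{\min}\le\mu^2+\sigma^2\le g_{\max}$.

**Lemma 7 (The exponential loss).** *For this $\psi$ and $\mu,\sigma>0$, we have $C\ge-1$ and*
$$
1-C/A=r^2\chi(r,\sigma)\ \ge\ J(r):=\mathbb E\big[\zeta^2\,\big|\,|\zeta|<r\big].
$$
*Here $\chi(r,\sigma)$ is continuous on $\{r\ge0,\sigma>0\}$, and $\chi(0,b)=\chi(b)$. Moreover, $A$ extends to a positive continuous function on $\{\mu,\sigma\ge0\}\setminus\{0\}$.*

*Proof.* The function $\psi(u)+u$ is nondecreasing. Its value at $\mu+\sigma\zeta$ therefore has nonnegative covariance with $\zeta$, which says that $C\ge-1$.

Let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density. The identity $e^{-|u|}=\int_0^\infty e^{-w/2}\varphi_w(u)\,dw$ gives $L=\int_0^\infty e^{-w/2}\varphi_{w+\sigma^2}(\mu)\,dw$. We have $A\mu=-\partial_\mu L$ and $C\sigma=-\partial_\sigma L$. So, with $\tau=w+\sigma^2$,
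$$
A=\int_0^\infty e^{-w/2}\frac{\varphi_\tau(\mu)}\tau\,dw,\qquad A-C=\int_0^\infty e^{-w/2}\frac{\varphi_\tau(\mu)}\tau\,\frac{\mu^2}\tau\,dw .
$$
The first formula gives the claims about $A$.

Substituting $v=\sigma^2/\tau$ shows that $1-C/A=r^2\chi(r,\sigma)$, where $\chi(r,\sigma)$ is the mean of the density on $(0,1)$ proportional to
$$
v^{-1/2}e^{-r^2v/2}\,e^{-\sigma^2/(2v)} .
$$
Continuity follows by dominated convergence. Without the last factor, this is the law of $\zeta^2/r^2$ given $|\zeta|<r$. The last factor increases with $v$, so it can only increase the mean. ∎

**Lemma 8 (Escape).** *Suppose $\eta g_{\max}\le1$. If some STOC iterate has $r\ge\rho>0$, where $J(\rho)>1-g_0/g_{\max}$, then $r_t\to\infty$.*

*Proof.* If $\sigma=0$, the head is perfect and stays so. Otherwise, put $g'=g_{\max}(1-J(\rho))$. The function $J$ is increasing and less than $1$, so $0<g'<g_0$.

For $r\ge\rho$, Lemma 7 gives $0\le1+\eta g_jC\le1+\eta g'A$. A step thus multiplies $r$ by at least $(1+\eta g_0A)/(1+\eta g'A)$. By compactness, $A$ has a positive lower bound over all iterates. So this factor is bounded below by a constant greater than $1$. ∎

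**Rescaled iterates.** Consider the steps (6), starting from a probe, for as long as $r_t<1$. By Lemma 6, $C_t\ge0$. Since the heads are nonzero, $\beta_t+g_0C_t$ and $\beta_t+g_0A_t$ are positive. Define
$$
(\bar\mu_t,\bar s^t)=\frac{(\mu_t,s^t)}{\mu_0\prod_{i<t}(\beta_i+g_0C_i)},\qquad\theta_t=\frac{g_0C_t}{\beta_t+g_0C_t}\in[0,1],\qquad u_t=2+2\sum_{i<t}\theta_i,
$$
and put $X_t=\bar\mu_t^{-2}$. The probe has $X_0=1$ and $\bar s^0_j=q_j\xi_j/\sqrt n$. From (6),
$$
\bar s_j^{t+1}=(1-\theta_t+\theta_tq_j)\,\bar s_j^t,\qquad\bar\mu_{t+1}=\Big(1+\theta_t\Big(\frac{A_t}{C_t}-1\Big)\Big)\bar\mu_t,\qquad X_tr_t^2=\frac1{\|\bar s^t\|^2}. \tag{7}
$$
A step with $A_t=C_t=0$ has $\theta_t=0$ and changes nothing. For STOC, (7) holds with $\theta_t=\eta g_0C_t/(1+\eta g_0C_t)$, where $A_t,C_t$ are as in Lemma 7.

## B Proofs of the Statements in Sec. 4

### B.1 Proof of Theorem 2

The hypothesis forces $N>0$, so $Z$ is positive. Since $q_j\le1/(1-\alpha)$,
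$$
\frac1{Z(u+v)}\ge\frac{(1-\alpha)^v}{Z(u)}\qquad(v\ge0). \tag{8}
$$
Integrating over $v$ shows that, for every $u\ge2$,
$$
\frac n{Z(u)}\le\frac nN\log\frac1{1-\alpha}\le\frac{(1-\varepsilon)\alpha}{1-\alpha}\le\alpha. \tag{9}
$$

We prove $r_t^2\le2\alpha/\varepsilon$ by induction. Suppose this holds for all $i<t$, so that $r_i^2\le\varepsilon/4$. The weighted AM–GM inequality gives $1-\theta+\theta q\ge q^\theta$. By (7), it follows that $n\|\bar s^i\|^2\ge Z(u_i)$ for $i\le t$.

For $i<t$, Lemma 6 gives $\bar\mu_{i+1}/\bar\mu_i\le1+\theta_ir_i^2/(1-r_i^2)$. Using $(1+x)^{-2}\ge1-2x$, and then (8), we obtain
$$
X_i-X_{i+1}\le\frac{2\theta_iX_ir_i^2}{1-r_i^2}\le\frac{2\theta_i\,n}{(1-\varepsilon/4)Z(u_i)}\le\frac n{(1-\varepsilon/4)(1-\alpha)^2}\int_{u_i}^{u_{i+1}}\frac{du}{Z(u)} .
$$
Summing over $i<t$,
$$
X_t\ge1-\frac{1-\varepsilon}{(1-\varepsilon/4)(1-\alpha)^2}\ge\frac\varepsilon2 .
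$$
The last step uses $(1-\varepsilon/2)(1-\varepsilon/4)(1-\alpha)^2\ge1-3\varepsilon/4-2\alpha\ge1-\varepsilon$.

Finally, (7) and (9) give $r_t^2\le n/(X_tZ(u_t))\le2\alpha/\varepsilon$. ∎

### B.2 Proof of Theorem 3

**Part 1.** By Lemma 7, we can choose $\chi'\in(0,\chi(b))$, then $\rho\in(0,1/2)$, and then $\delta\in(0,1/2)$, depending only on $b$ and $\varepsilon$, so that:

- $\chi(r,\sigma)\ge\chi'$ whenever $0\le r\le\rho$ and $(1-\delta)b^2\le\sigma^2(1+r^2)\le b^2$;
- $\chi'(1-2\rho^2)e^{-2\delta}>\chi(b)/(1+\varepsilon)$;
- $\delta<J(\rho)$.

We have $1-g_0/g_{\max}\le\alpha\le\delta$. By Lemma 8, it suffices to show that $r_t$ reaches $\rho$.

Suppose instead that $r_t<\rho$ for all $t$. Then $C_t\ge\frac34A_t$ has a positive lower bound, so $u_t\to\infty$. The inequality $1+x\le e^x$ and (7) give $n\|\bar s^t\|^2\le Z^+(u_t)$. Since $q_j\ge1-\delta$, we also have $Z^+(u_t)\le e^{2\delta}Z^+(u)$ for $u\in[u_t,u_{t+1}]$.

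By Lemma 7, $A_t/C_t-1\ge1-C_t/A_t\ge\chi'r_t^2$. For $0\le x\le\rho^2$, we have $(1+x)^{-2}\le1-2x(1-2\rho^2)$. Hence
$$
X_t-X_{t+1}\ge2\theta_t\chi'(1-2\rho^2)X_tr_t^2\ge\chi'(1-2\rho^2)e^{-2\delta}\,n\int_{u_t}^{u_{t+1}}\frac{du}{Z^+(u)} .
$$
Sum over all $t$. The left side sums to at most $X_0=1$. The right side sums to $\chi'(1-2\rho^2)e^{-2\delta}n/N^+>1$, a contradiction.

**Part 2.** Put $\ell_j=\log q_j$ and $D=\max_j|\ell_j|$. Then $D=O(\bar\alpha)$, so we may assume $D\le1$. Let $\ell_*=\max_{j\ge1}\ell_j$, and let $\xi_*$ be the corresponding coordinate of $\xi$. If $\ell_*\le0$, then $N=N^+=0$. So assume $\ell_*>0$.

Fix $\epsilon\in(0,1)$ and set
$$
\Lambda=\log\frac{\|\xi\|^2}{\epsilon\,\xi_*^2}=O_P(\log(k+1)),\qquad U=2+\Lambda/\ell_* .
$$
Since $\xi_*^2e^{u\ell_*}\le Z(u)\le\|\xi\|^2e^{u\ell_*}$,
$$
\int_U^\infty\frac{du}{Z(u)}\le\frac{\epsilon\,e^{-2\ell_*}}{\ell_*\|\xi\|^2}\le\frac\epsilon N .
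$$

Now let $2\le u\le U$, and use $q_j-1\le\ell_j+D|\ell_j|$. A term with $u\ell_j\ge-\Lambda$ has $u|\ell_j|\le\Lambda+2$. It is therefore at most $e^{D(\Lambda+2)}$ times larger in $Z^+$ than in $Z$. The remaining terms of $Z^+$ sum to at most
$$
\|\xi\|^2e^{-\Lambda(1-D)}=\epsilon e^{D\Lambda}\xi_*^2\le\epsilon e^{D\Lambda}Z(u).
$$
Thus $Z^+\le(1+\epsilon)e^{D(\Lambda+2)}Z$ on $[2,U]$, and
$$
N^+\le\frac{1+\epsilon}{1-\epsilon}\,e^{D(\Lambda+2)}N .
$$
The exponent tends to $0$ in probability, and $\epsilon$ was arbitrary. ∎

### B.3 Proof of Theorem 4

**The constant.** If $K=\infty$, then $H(v)=e^vv^{-1/p}\Gamma(1+1/p)$, so $\int_0^\infty dv/H=1$. Since $H$ increases with $K$, we always have $\lambda\le1$. Jensen's inequality on $[0,1]$ gives $H(v)\ge e^{vp/(p+1)}$, so $\lambda\ge p/(p+1)$.

**The threshold, uniformly over probes.** Let $W$ be the $n\times k$ standard Gaussian matrix with rows $y^{(i)}z^{(i)}$. Then $Z(u)=n\,\omega^\top M(u)\,\omega$, where $M(u)=W\operatorname{diag}(q_j^u)W^\top$.

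Fix $v>0$. Uniformly in $j$,
$$
q_j^{v/\alpha}=\exp\big((1+o(1))v-(1+o(1))v(j/m)^p\big).
$$
These weights are bounded, and Riemann summation gives $m^{-1}\sum_jq_j^{v/\alpha}\to H(v)$. Since $n=o(m)$, Lemma 9(a) yields
$$
\|M(v/\alpha)/m-H(v)I\|\to0\quad\text{in probability}. \tag{10}
$$

Let $W'$ consist of the first $\lfloor m/2\rfloor$ columns of $W$. By Lemma 9(b), the event $\mathcal E=\{W'W'^\top\succeq(m/4)I\}$ has probability tending to one. For these columns, eventually $\log q_j\ge\alpha-\alpha_j\ge c_p\alpha$, where $c_p=(1-2^{-p})/2$. So on $\mathcal E$, for all $\omega$ and all $v>0$,
$$
\frac{mn\|\omega\|^2}{Z(v/\alpha)}\le4e^{-c_pv}.
$$

Consider $\mathbf 1_{\mathcal E}\sup_\omega\big|mn\|\omega\|^2/Z(v/\alpha)-1/H(v)\big|$. By (10), it tends to zero in probability for each $v$. It also has a deterministic bound that is integrable in $v$. By dominated convergence, its integral over $v$ tends to zero in mean. Since $\alpha/N=\int_{2\alpha}^\infty dv/Z(v/\alpha)$, we conclude that
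$$
N=(1+o_P(1))\,n\|\omega\|^2\,\lambda\alpha m\quad\text{uniformly in }\omega. \tag{11}
$$
The weights $e^{(q_j-1)v/\alpha}$ satisfy the same expansion and the same lower bound. So (11) also holds for $N^+$.

**The three claims.** Every probability vector satisfies $n\|\omega\|^2\ge1$. On $\mathcal E$, this gives $r_0^2=n/Z(2)\le4n/m$, which is claim 1.

Under the hypothesis of claim 2, (11) gives $n\le(1-\varepsilon/2)N$ for all probes, with probability tending to one. Theorem 2, applied with $\varepsilon/2$, proves the claim.

For claim 3, by (11) and Theorem 3 it suffices to show that $n\|\omega\|^2=1+o_P(1)$. This is exact for the mean probe. The max-margin weights minimize $\omega^\top M(1)\omega$. By Lemma 9(a), $\|M(1)/k-I\|\to0$ in probability. Comparing with the uniform weights gives $\|\omega\|^2\le(1+o_P(1))/n$. ∎

### B.4 Proof of Theorem 5

Let $W$ be the $n\times m$ matrix with rows $y^{(i)}z^{(i)}$, restricted to the $m$ given features. By Lemma 9(b), with the stated probability, every $\nu\in\mathbb R^n$ satisfies
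$$
\|W^\top\nu\|\ge\sqrt n\,\|\nu\|/R\ge\mathbf 1^\top\nu/R .
$$

We show by induction that each iterate is either zero or has the following form. Its vector $s$, restricted to these features, is $W^\top\nu$ for some $\nu\ge0$, and $0<\mu\le\mathbf 1^\top\nu$. Such an iterate has $r\le R$, as required.

For such an iterate, Lemma 6 gives $g_1C\ge g_1(1-R^2)A\ge g_0A\ge0$. For the zero iterate, take $\nu=0$ and $A=C=0$. The next iterate has
$$
\nu'=(\beta+g_1C)\nu+g_1\omega_t\ge0,\qquad\mu'=(\beta+g_0A)\mu+g_0\mathbf 1^\top\omega_t\le\mathbf 1^\top\nu' .
$$
If $\mu'=0$, then $\omega_t=0$, and either the iterate was zero or $\beta=A=C=0$. In both cases the next iterate is zero. This completes the induction. ∎

## C Proof of Theorem 1

Here $\mathbb E[xx^\top]=\operatorname{diag}(I_d,4I_d)$ for every $w^\star$.

**Part 1.** This matrix is diagonal, so $\Sigma_A=\mathbb E[xx^\top]/3$. The full backbone is $\Sigma_A^{-1/2}$, up to rotation. Its features have the form (2), with all $g_j$ equal. The probe from one label has $r_0>0$, so Lemma 8 applies.

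**Part 2.** The matrix $\mathbb E[xx^\top]$ and the block $x_{\rm sp}$ carry no information about $w^\star$ or $y$, so we drop them. Put $v_i=y^{(i)}x_{\rm in}^{(i)}=w^\star+\zeta_i$, where $\zeta_i$ is standard Gaussian on $w^{\star\perp}$. The training labels are independent of $(w^\star,v_1,\dots,v_n)$, so the $v_i$ are sufficient.

Let $S$ be their span. Since $v_i^\top w^\star=1$, the projection $w_S$ of $w^\star$ onto $S$ is determined by the data. Let $G$ be the Gram matrix of the $\zeta_i$, and put $\kappa=\mathbf 1^\top G^{-1}\mathbf 1$. Then
$$
\|w_S\|^2=\mathbf 1^\top(G+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac\kappa{1+\kappa},\qquad\mathbb E\kappa=\frac n{d-n-2}\le\frac{4n}d,
$$
where the expectation comes from Lemma 9(c). By rotation invariance, given the data, $w^\star-w_S$ is uniform on a sphere in $S^\perp$.

For fixed $x\notin S$, let $p_x$ be the posterior density of $x^\top w^\star$. Since $\dim S^\perp\ge4$, it is continuous, symmetric about $x^\top w_S$, and nonincreasing away from that point.

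A test input with label $y$ is a standard Gaussian vector conditioned on $x^\top w^\star=y$. By Bayes' formula, its predictive density relative to $\mathcal N(0,I_d)$ is $p_x(y)/\varphi(y)$. This identity holds for almost every real $y$, and for $y=\pm1$ by continuity.

Comparing $p_x(1)$ with $p_x(-1)$ shows that $\operatorname{sgn}(x^\top w_S)$ is optimal among all classifiers. It has $r^2=\|w_S\|^2/(1-\|w_S\|^2)=\kappa$. By concavity, its expected accuracy is $\mathbb EF(\sqrt\kappa)\le F(2\sqrt{n/d})$.

**Part 3.** After a rotation, the raw input has the form (2), with $g_0=1$ and with $d$ nuisance features of variance $4$. Apply Theorem 5 with $m=d$ and $a=\sqrt d/4$. Then $R\le2\sqrt{n/d}\le1/2$, so $R^2\le3/4=1-g_0/g_1$. ∎

## D Additional Lemma

**Lemma 9 (Standard facts on Gaussian matrices).** *Let $W$ be an $n\times k$ matrix with i.i.d. $\mathcal N(0,1)$ entries.*

*(a) There is a universal constant $C_0$ such that, for all deterministic $d_j\ge0$,*
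$$
\mathbb E\Big\|W\operatorname{diag}(d_j)W^\top-\Big(\sum_jd_j\Big)I\Big\|\le C_0\Big(\sqrt{n\sum\nolimits_jd_j^2}+n\max_jd_j\Big).
$$

*(b) If $n\le k$ and $a>0$, the smallest singular value of $W$ is at least $\sqrt k-\sqrt n-a$ with probability at least $1-e^{-a^2/2}$.*

*(c) If $k>n+1$, then $\mathbb E(WW^\top)^{-1}=I/(k-n-1)$.*

Part (a) follows from Bernstein's inequality for each fixed quadratic form, together with a union bound over a $1/4$-net of the sphere of size $9^n$ [15, Secs. 2.8 and 4.4]. Part (b) is [16, Theorem II.13]. Part (c) is the mean of the inverse Wishart distribution.
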